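# Counting the Traps of Complete Value Decomposition in Cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition (VD) obtains decentralized policies by tying a joint Q-function to local ones through the Individual-Global-Max constraint. Ye et al. (2022) showed that every VD with a complete function class has bad initial parameters in some game. We ask which joint actions can actually hold a descent method, and how many of them a game must contain.

We answer the first question with an exact criterion that involves only the payoffs and the data distribution. The joint actions satisfying it, which we call *traps*, include all suboptimal pure Nash equilibria but can be far more numerous. For the second question, consider $n$ agents with $m$ actions each and decentralized $\varepsilon$-greedy exploration. Once $\varepsilon\ge 10\ln(nmR)/n$, **every** game with payoffs in $\{0,\dots,R\}$ and a unique optimum has at least
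$$(1-o(1))\,\frac{m^n}{n(m-1)+1}$$
traps, under **every** continuous complete VD. This count is tight, and so is the order $\log n/n$ of the exploration threshold when $m$ and $R\ge n$ are polynomial in $n$. At a constant exploration rate, payoffs of $\Theta(n^2)$ bits are necessary and sufficient for a trap-free game with a unique optimum to exist. We also treat arbitrary real payoffs, and show how gradient flow and bootstrapping lead into traps.

## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a team is usually trained centrally and must then act without communication. Value decomposition (VD) meets this requirement through the *Individual-Global-Max* (IGM) constraint (Son et al., 2019): the greedy actions of the local Q-functions must together maximize the joint Q-function. VDN (Sunehag et al., 2018) and QMIX (Rashid et al., 2018) enforce IGM by restricting the joint Q-function. QPLEX (Wang et al., 2021a) enforces it with a *complete* function class, for which fitted Q-iteration is optimal if each regression is solved exactly (Wang et al., 2021b).

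Ye et al. (2022) observed that gradient descent need not solve these regressions. For each complete VD, they construct a matrix game and a finite set of parameters at which the loss has a suboptimal local minimum. Their theorem for policy gradient provides a failing region of positive volume, but their theorem for VD does not. They also suggest that suboptimal Nash equilibria are the main cause of failure. This leaves two questions. *Which greedy joint actions are really enclosed by a barrier in the loss? Are they the Nash equilibria, so that games without a coordination difficulty are safe?*

To answer the first question, we use a consequence of IGM: before an agent can change its greedy action, the joint Q-function must tie the old and the new joint action at its maximum. Pricing this tie gives an exact criterion (Theorem 4.2). The criterion is much weaker than the Nash condition. When each agent is simply paid for its own action, almost every joint action is a trap, including the worst one.

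Our main result shows that this abundance is unavoidable (Theorem 5.1). In any game with integer payoffs of polynomial size, and at any exploration rate above order $\log n/n$, almost no joint action starts two consecutive barrier-free moves. Hence almost every joint action is within one move of a trap or an optimum. Matching constructions show that the count, the exploration threshold and the dependence on payoff precision are sharp (Theorem 5.3).

Finally, we connect traps to learning. We treat learners that fit before they switch, gradient flow from a random initialization, and fitted TD-learning in a multi-step task. All proofs are in the appendix.

## 2 Related Work

**Local minima of complete VD.** The closest work is Ye et al. (2022, Theorem 4.2 and Appendix B.3), whose definition of VD we adopt. We also take from them the idea of minimizing the loss over functions with a prescribed greedy action. Under a stronger completeness assumption, their proof gives a local minimum for every suboptimal joint action of a game with distinct payoffs. However, a non-strict local minimum need not be enclosed by a barrier, and their argument provides no open set of failing initializations. We decide which joint actions are enclosed and count them.

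**Stability of greedy actions.** Mahajan et al. (2019) construct games in which QMIX is suboptimal. Wan et al. (2022) study transition diagrams of greedy actions for linear and monotonic VD. Tao et al. (2026) define stable points for several factorizations and exhibit suboptimal ones for QPLEX in specific matrix games. They also use centralized $\varepsilon$-greedy exploration to obtain a guarantee for QMIX. Hu et al. (2026) drop IGM and study the stability of zero-loss equilibria. Jo et al. (2026) observe empirically that VD fails to follow a shifting optimum. To our knowledge, no earlier result gives barriers for all complete architectures, or a bound on their number that holds in every game.

**Tools from other areas.** Our basins are spurious valleys in the spirit of Venturi et al. (2019). The minimizer in Lemma A.1 is an isotonic regression under the simple tree order (Robertson et al., 1988). Our constructions use classical covering codes (Cohen et al., 1997) and the LeadingOnes function (Droste et al., 2002). Appendix C uses the standard potential of mirror descent (Nemirovsky and Yudin, 1983).

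## 3 Preliminaries

### 3.1 Games and Data Distributions

There are $n\ge2$ agents with action set $\mathcal A=\{0,\dots,m-1\}$, where $m\ge2$. A *game* is a shared payoff $T:\mathcal A^n\to\mathbb R$, that is, a one-step multi-agent MDP. A joint action $a$ is *$\delta$-optimal* if $T(a)\ge\max T-\delta$.

We write $N=m^n$, and $h(a,c)$ for the number of agents whose actions differ in $a$ and $c$. Two joint actions are *neighbors* if $h(a,c)=1$. Each joint action has $d=n(m-1)$ neighbors. A ball of radius $k$ has $B_k=\sum_{j\le k}\binom nj(m-1)^j$ elements, so $B_1=d+1$.

While the greedy joint action is $a$, data are drawn from a distribution $D_a$ with full support. This covers both a fixed dataset and on-policy exploration.

Under *decentralized $\varepsilon$-greedy* exploration, with $0<\varepsilon\le1$, each agent independently acts uniformly at random with probability $\varepsilon$. Then
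$$D_a(c)=p^n x^{h(a,c)},\qquad p=1-\varepsilon+\frac{\varepsilon}{m},\qquad x=\frac{\varepsilon}{mp}\in(0,1].\tag{1}$$
The case $\varepsilon=1$ gives uniform data. Under *centralized $\varepsilon$-greedy* exploration, the team plays $a$ with probability $1-\varepsilon$ and a uniform joint action otherwise.

### 3.2 Value Decomposition and Descent

A *VD* consists of a joint function $Q(\Theta)\in\mathbb R^{\mathcal A^n}$ and local functions $Q_i(\Theta)\in\mathbb R^{\mathcal A}$. They are continuous in a Euclidean parameter $\Theta$ and satisfy IGM:
$$\prod_{i=1}^n\arg\max Q_i(\Theta)\subseteq\arg\max Q(\Theta)\qquad\text{for all }\Theta.\tag{2}$$
The VD is *complete* if every function with a unique maximizer equals $Q(\Theta)$ for some $\Theta$. This is weaker than the completeness assumed by Ye et al.

One complete VD is the *dueling VD*, a tabular form of QPLEX. It has parameters $\Theta=(V,\phi,q)$, local functions $Q_i=q_i$, and
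$$Q(c;\Theta)=V-\sum_{i=1}^n e^{\phi_i(c)}\big(\max q_i-q_i(c_i)\big).\tag{3}$$

The *chamber* of $a$ is the open set $U_a=\{\Theta:\arg\max Q_i(\Theta)=\{a_i\}\text{ for all }i\}$. In this chamber the learner minimizes
$$\mathcal L_a(\Theta)=L_a(Q(\Theta)),\qquad L_a(f)=\frac12\sum_c D_a(c)\big(f(c)-T(c)\big)^2 .$$

A *descent path* from $U_a$ is a continuous path of parameters that starts in $U_a$ and along which $\mathcal L_a$ does not increase before the path first leaves $U_a$. Gradient flow is a descent path under any positive semidefinite preconditioner.

The polygon through the iterates of gradient descent is also a descent path, provided the Hessian has norm at most $H$ along it and the learning rate is at most $1/H$. Indeed, the derivative of $u\mapsto\mathcal L_a(\Theta-u\nabla\mathcal L_a(\Theta))$ is then at most $-(1-uH)\|\nabla\mathcal L_a(\Theta)\|^2$.

## 4 Traps of Value Decomposition

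### 4.1 An Exact Criterion

In the chamber of $a$, the entry $Q(a)$ must be the largest. The best fit therefore raises $Q(a)$ and lowers the highest payoffs until they meet at a common level. This level $v_a$ is the unique solution of
$$D_a(a)\,\big(v-T(a)\big)=\sum_c D_a(c)\,\big(T(c)-v\big)_+ .\tag{4}$$
The left side is strictly increasing in $v$ and the right side is nonincreasing. Hence $v_a\ge T(a)$, with equality exactly when $a$ is optimal. Define
$$f_a(a)=v_a,\qquad f_a(c)=\min\{T(c),v_a\}\ \ (c\ne a),\qquad \ell_a=L_a(f_a).$$
For every complete VD, $\ell_a$ is the infimum of the loss over $U_a$ (Appendix A).

**Definition 4.1 (exits and traps).** Let $a$ be suboptimal. A neighbor $b$ is an *exit* of $a$, written $a\to b$, if $T(b)\ge v_a$. By (4), this is equivalent to
$$D_a(a)\,\big(T(b)-T(a)\big)\ \ge\ \sum_c D_a(c)\,\big(T(c)-T(b)\big)_+ .\tag{5}$$
A *trap* is a suboptimal joint action with no exit.

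Every exit strictly improves the payoff. The barrier towards a neighbor $b$ is bounded below by
$$w_{ab}=\frac{D_a(a)D_a(b)}{2\,(D_a(a)+D_a(b))}\,\big(v_a-T(b)\big)_+^2 .$$
Let $w_a$ be the minimum of $w_{ab}$ over the neighbors of $a$. A suboptimal $a$ is a trap exactly when $w_a>0$.

**Theorem 4.2.** *Let $a$ be a suboptimal joint action.*

*(a) If $a$ is a trap, then for every complete VD the set*
$$\Omega_a=\{\Theta\in U_a:\mathcal L_a(\Theta)<\ell_a+w_a\}$$
*is nonempty and open, and no descent path that starts in $\Omega_a$ ever leaves it.*

*(b) If $a\to b$, then in the dueling VD every $\Theta\in U_a$ is joined, by a path of strictly decreasing loss, to a parameter at which $b$ is also greedy for the local Q-functions.*

Thus traps are exactly the suboptimal joint actions that hold descent paths in every complete architecture. Part (a) also supplies the failing region of positive volume that was missing for VD.

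The criterion separates traps from local minima. In the game $\begin{pmatrix}-20&10\\10&9\end{pmatrix}$ with uniform data, Ye et al. identify a local minimum whose greedy action pays $9$. There $v_a=29/3<10$, so both neighbors are exits.

**Corollary 4.3.** *Every suboptimal pure Nash equilibrium is a trap, whatever the data distribution. If the payoffs lie in $\{0,\dots,R\}$ and $D_a(a)\ge R/(R+1)$ for all $a$, there are no other traps.*

The second condition holds under centralized $\varepsilon$-greedy exploration with $\varepsilon\le1/(R+1)$, for any number of agents. Decentralized exploration behaves very differently.

### 4.2 A Didactic Example

Under (1), the exit condition becomes
$$T(b)-T(a)\ \ge\ \sum_c x^{h(a,c)}\big(T(c)-T(b)\big)_+ .\tag{6}$$
Since $x$ increases with $\varepsilon$, more exploration can only add traps.

In the *counting game*, $T(a)$ is the number of agents that play $0$. The agents do not interact, and the only Nash equilibrium is the optimum. With uniform data, the loss of VDN is convex and has minimum zero.

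Suppose that $k\ge1$ agents do not play $0$. An improving neighbor gains $1$, while the right side of (6) is at least $\binom k2x^2$. So the joint action is a trap whenever $\binom k2x^2>1$. For fixed $m$ and $\varepsilon$, all but polynomially many of the $m^n$ joint actions are traps. With uniform data, the traps are exactly the joint actions with $k\ge3$.

| Number of agents playing $0$ | 0 (greedy) | 1 | 2 | 3 |
|---|---|---|---|---|
| Number of joint actions | 1 | 3 | 3 | 1 |
| Payoff $T$ | 0 | 1 | 2 | 3 |
| Best fit $f_a$ | 9/5 | 1 | 9/5 | 9/5 |

*Table 1: The counting game with $n=3$, $m=2$, uniform data and $a=(1,1,1)$.*

Table 1 shows the mechanism. Distant good joint actions pull the estimate of the worst joint action up to $9/5$. Its neighbors are better than it is, but they are fitted exactly at $1$. No agent can switch until one of these correct estimates is tied with the inflated one, and near $f_a$ this raises the loss.

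## 5 Abundance of Traps in Every Game

Throughout this section, exploration is decentralized $\varepsilon$-greedy.

### 5.1 A Universal Lower Bound

For an integer $K\ge1$ and a real $R\ge1$, let
$$\beta_K(R)=2\,B_{K+1}\,R^{1/K}\,p^n/x^2 .$$
Here $p^n$ is the probability that the team plays its greedy joint action. It decays exponentially in $\varepsilon n$.

**Theorem 5.1.**

*(a) In every game with payoffs in $\{0,\dots,R\}$, at most $\beta_K(R)N$ joint actions start a chain of $K+1$ consecutive exits. Consequently, at least $(1-\beta_K(R))\,N/B_K$ joint actions are traps or optimal.*

*(b) In every game with real payoffs in $[0,1]$, and for every $\delta\in(0,1)$, at least $\big(1-\beta_K(2x^{-n}/\delta)\big)\,N/B_K$ joint actions are traps or $\delta$-optimal.*

The idea is as follows. By (5), the gain from an exit must pay for everything in the data that is better still. If $a\to b\to c$, then $c$ must therefore beat nearly all of the data generated around it. The kernel (1) is symmetric and positive semidefinite, which implies that very few joint actions have this property in any game.

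**Corollary 5.2.**

*(a) If $\varepsilon\ge10\ln(nmR)/n$, then in every game with payoffs in $\{0,\dots,R\}$ at least*
$$\Big(1-\frac2{nm}\Big)\frac{m^n}{n(m-1)+1}$$
*joint actions are traps or optimal.*

*(b) Fix $m,\varepsilon,\delta$, and let $K$ be the least positive integer with $p^K<x$. As $n\to\infty$, every game with payoffs in $[0,1]$ has $\Omega(N/n^K)$ joint actions that are traps or $\delta$-optimal. For uniform data, $K=1$.*

Part (a) covers, for example, all coordination-graph games with bounded integer edge payoffs. For comparison, $N/(d+1)$ is the expected number of pure Nash equilibria in a game with i.i.d. continuous payoffs. A complete VD faces that many traps even in the most structured game with a unique optimum.

Part (b) is a dichotomy for arbitrary games. Either polynomially many random guesses find a $\delta$-optimal joint action with high probability, or there are $m^n/\mathrm{poly}(n)$ traps that each lose more than $\delta$.

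### 5.2 Tightness

**Theorem 5.3.** *All games below are required to have a unique optimal joint action.*

*(a) **Count.** If $m$ is a prime power and $n=(m^r-1)/(m-1)$ with $r\ge2$, some game with payoffs in $\{0,\dots,3\}$ has fewer than $N/(d+1)$ traps for every $\varepsilon$.*

*(b) **Exploration.** If $\varepsilon\le\ln n/(2n)$, some game with payoffs in $\{0,\dots,n\}$ has no trap.*

*(c) **Precision.** For fixed $m$ and $\varepsilon$, the least $R$ such that some game with payoffs in $\{0,\dots,R\}$ has no trap is $2^{\Theta(n^2)}$.*

*(d) **Tradeoff.** Fix $m$ and $\sigma>0$, and let the data be uniform. The least number of traps among games with payoffs in $\{0,\dots,\lfloor N^\sigma\rfloor\}$ is $\Theta\big(N/n^{\lfloor\sigma\rfloor+1}\big)$.*

Suppose $m$ and $R\ge n$ are polynomial in $n$. Then part (b) and Corollary 5.2(a) place a threshold at $\varepsilon=\Theta(\log n/n)$. Below it, some games with a unique optimum are free of traps. Above it, all of them have exponentially many.

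## 6 Consequences for Learning

### 6.1 Learning from a Random Initialization

Consider a continuous training path with times $0=t_0<t_1<\cdots$ such that $\Theta_t\in U_{a_j}$ for $t_j<t<t_{j+1}$. The last time may be infinite. Let $w$ be the smallest positive $w_{ab}$ in the game, or $\infty$ if there is none.

We call the path *settled* if, at every switch, $a_{j+1}$ is a neighbor of $a_j$ and $\mathcal L_{a_j}(\Theta_{t_{j+1}})<\ell_{a_j}+w$. In words, the agents switch one at a time, and only after the current regression has nearly converged within its chamber.

**Corollary 6.1.** *Consider any VD with decentralized $\varepsilon$-greedy exploration, in any game with payoffs in $\{0,\dots,R\}$ and a unique optimum. If $a_0$ is uniformly distributed, the probability that the path is settled and reaches the optimal chamber is at most $\beta_1(R)+(d+1)/N$.*

For fixed $m$ and $\varepsilon$ and polynomial $R$, this is exponentially small in every such game.

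The next result makes no assumption on the path. It concerns gradient flow for the dueling VD, with the local Q-functions learning at relative rate $\kappa>0$:
$$(\dot V,\dot\phi)=-\nabla_{V,\phi}\mathcal L_a,\qquad \dot q=-\kappa\nabla_q\mathcal L_a\qquad\text{in }U_a.\tag{7}$$

**Theorem 6.2.** *Let $a$ be a trap. For every $\Theta_0\in U_a$ there is $\kappa_0>0$ such that, for all $\kappa\in(0,\kappa_0)$, the flow (7) stays in $U_a$ for all time. In particular, if the initial entries of $q$ are i.i.d. with a continuous distribution, then*
$$\liminf_{\kappa\downarrow0}\ \Pr(\text{the greedy joint action never changes})\ \ge\ \frac{\#\{\text{traps}\}}{N}.$$

In the counting game, the right side is $1-\mathrm{poly}(n)/m^n$. Even with unlimited training time, the learner then almost always returns the random policy it started with.

### 6.2 Learning with Bootstrapping

One might hope to choose an initialization that avoids the sets $\Omega_a$. In multi-step tasks, however, the target moves, and a good fit of an early target can place the learner in a trap of a later one.

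Take a multi-agent MDP with one nonterminal state and discount $\gamma\in(1/2,1)$. Fix joint actions $a,b$ with $h(a,b)\ge2$. Action $a$ pays $1$ and ends the episode. Action $b$ pays $1/2$ and stays in the state. Every other joint action pays $-3$ and ends the episode.

Fitted TD-learning with uniform data uses the target $T_k=\mathcal TQ(\Theta_{k-1})$ in round $k$, where $\mathcal T$ is the Bellman optimality operator. It moves continuously from $\Theta_{k-1}$ to $\Theta_k$ without increasing $\|Q(\Theta)-T_k\|_2$.

**Theorem 6.3.** *Take any VD and any $\Theta_0$ with $|\max Q(\Theta_0)|\le1/4$. Suppose that*

1. *the first regression succeeds, in the sense that $\|Q(\Theta_1)-T_1\|_2\le0.1$;*
2. *whenever a later round $k$ ends in a chamber $U_c$, we have $\|Q(\Theta_k)-f_c\|_2\le0.1$, where $f_c$ is computed for $T_k$.*

*Then $\Theta_k\in U_a$ for all $k\ge1$. The learned policy has return $1$, while the optimal return is $1/(2(1-\gamma))$.*

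Larger initial values are covered by scaling the rewards and the tolerances.

## 7 Conclusion

We characterized the joint actions that hold descent methods in every complete value decomposition, and determined how few of them a game can have. With decentralized exploration above rate $\Theta(\log n/n)$, exponentially many are present in every game with a unique optimum and integer payoffs of polynomial size.

The results distinguish two kinds of failure. Traps at Nash equilibria come from the task, and no choice of data distribution removes them. The remaining traps come from fitting a complete IGM class to data that put little weight on the greedy joint action, and sufficiently rare centralized exploration removes them. Appendix D discusses the scope of these conclusions.

## A Omitted Proofs in Section 4

### A.1 The Price of a Tie

Fix $a$. Write $\langle f,g\rangle=\sum_cD_a(c)f(c)g(c)$ and $u(c)=D_a(c)(T(c)-v_a)_+$. Then $u(a)=0$, and $\sum_cu(c)=D_a(a)(v_a-T(a))$ by (4). For $c\neq a$ we have $D_a(c)(f_a(c)-T(c))=-u(c)$. Therefore every $f$ satisfies
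$$\langle f_a-T,f\rangle=\sum_cu(c)\big(f(a)-f(c)\big).\tag{8}$$
This vanishes at $f=f_a$, because $u(c)>0$ implies $f_a(c)=v_a$.

**Lemma A.1.** *If $a$ maximizes $f$, then $L_a(f)\ge\ell_a$. If a neighbor $b$ also maximizes $f$, then $L_a(f)\ge\ell_a+w_{ab}$.*

*Proof.* Expanding the square and applying (8) gives
$$L_a(f)=\ell_a+\tfrac12\langle f-f_a,f-f_a\rangle+\sum_cu(c)\big(f(a)-f(c)\big).$$
The last two terms are nonnegative. This proves the first claim, and also the second when $T(b)\ge v_a$.

If $T(b)<v_a$, then $f_a(b)=T(b)$. With $y=f(a)=f(b)$, the middle term is at least
$$\tfrac12D_a(a)(y-v_a)^2+\tfrac12D_a(b)(y-T(b))^2 ,$$
whose minimum over $y$ is $w_{ab}$. ∎

For $\eta>0$, the function $f_a+\eta\mathbf 1_a$ has the unique maximizer $a$. A complete VD represents it by some $\Theta$, and (2) forces $\Theta\in U_a$. Letting $\eta\to0$ shows that $\inf_{U_a}\mathcal L_a=\ell_a$.

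### A.2 Proof of Theorem 4.2

**(a)** The set $\Omega_a$ is open by continuity. It is nonempty because $w_a>0$ and $\inf_{U_a}\mathcal L_a=\ell_a$.

A descent path from $\Omega_a$ remains in $\Omega_a$ as long as it has not left $U_a$. Suppose it first leaves the open set $U_a$ at time $t$. By continuity, $\mathcal L_a(\Theta_t)<\ell_a+w_a$, and $a_i$ maximizes $Q_i(\Theta_t)$ for every $i$.

Since $\Theta_t\notin U_a$, some $Q_i(\Theta_t)$ has a second maximizer $b_i$. By (2), both $a$ and its neighbor $b=(b_i,a_{-i})$ maximize $Q(\Theta_t)$. Lemma A.1 gives $\mathcal L_a(\Theta_t)\ge\ell_a+w_a$, a contradiction.

**(b)** We first construct a path of functions and then realize it by parameters.

By (3), $f=Q(\Theta)$ has the unique maximizer $a$. Since $T(b)\ge v_a$, we have $f_a(b)=v_a$. So for $\eta>0$ the maximizers of $g=f_a+\eta(\mathbf 1_a+\mathbf 1_b)$ are exactly $a$ and $b$. Let $f^t=(1-t)f+tg$.

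The function $t\mapsto L_a(f^t)$ is convex, with derivative $\langle g-T,g-f\rangle$ at $t=1$. By (8), as $\eta\to0$ this derivative tends to $-\sum_cu(c)(f(a)-f(c))$. The limit is negative, because $u(a)=0$ and $\sum_cu(c)>0$ for suboptimal $a$. Hence, for small $\eta$, $L_a(f^t)$ is strictly decreasing on $[0,1]$.

Let $i$ be the agent with $b_i\ne a_i$. Define $q^t$ by raising $q_i(b_i)$ linearly to $q_i(a_i)$, keeping the other entries fixed. Set $V^t=f^t(a)$ and
$$G_t(c)=\sum_je^{\phi_j(c)}\big(\max q^t_j-q^t_j(c_j)\big).$$
For $c\notin\{a,b\}$, both $G_t(c)$ and $f^t(a)-f^t(c)$ are positive on $[0,1]$, and they agree at $t=0$. For these $c$, set
$$\phi_j^t(c)=\phi_j(c)+\ln\frac{f^t(a)-f^t(c)}{G_t(c)}.$$
For $c\in\{a,b\}$, keep $\phi_j(c)$ fixed. This suffices, since $G_t(a)=0$ and $G_t(b)=(1-t)(f(a)-f(b))=f^t(a)-f^t(b)$.

The resulting path is continuous, starts at $\Theta$ and represents $f^t$. At $t=1$, $b$ is greedy for the local Q-functions. ∎

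### A.3 Proof of Corollary 4.3

Exits strictly improve the payoff, so a pure Nash equilibrium has none. Under the second hypothesis, any other joint action $a$ has a neighbor $b$ with $T(b)-T(a)\ge1$. The left side of (5) is then at least $D_a(a)$. The right side is at most $(1-D_a(a))R\le D_a(a)$. Thus $a\to b$. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Theorem 5.1

Let $\rho(c)$ be the probability that a sample drawn around $c$ is at least as good as $c$:
$$\rho(c)=\sum_{c':\,T(c')\ge T(c)}D_c(c').$$

**Lemma B.1.** *In every game and for every $\eta>0$, the set $E_\eta=\{c:\rho(c)\le\eta\}$ has at most $2\eta N$ elements.*

*Proof.* The matrix $M=(D_c(c'))_{c,c'}$ is the $n$-th tensor power of $(1-\varepsilon)I+\frac\varepsilon m\mathbf 1\mathbf 1^\top$. It is therefore symmetric and positive semidefinite, and $M\mathbf 1=\mathbf 1$. Write $E=E_\eta$. Keeping only the component of $\mathbf 1_E$ along $\mathbf 1$ gives
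$$\sum_{c,c'\in E}D_c(c')=\mathbf 1_E^\top M\mathbf 1_E\ge\frac{|E|^2}N .$$
Every pair satisfies $T(c')\ge T(c)$ or $T(c)\ge T(c')$. By symmetry of $M$, the same sum is at most $2\sum_{c\in E}\rho(c)\le2\eta|E|$. ∎

**Lemma B.2.** *Let $a_0\to a_1\to\dots\to a_{K+1}$ be a chain of exits with gains $g_j=T(a_{j+1})-T(a_j)$, and suppose $g_0\le Rg_K$. Then $a_0$ is within distance $K+1$ of $E_\eta$, where $\eta=R^{1/K}p^n/x^2$. In particular, at most $\beta_K(R)N$ joint actions start such a chain.*

*Proof.* All gains are positive. For $0\le j<K$, apply (5) to $a_j\to a_{j+1}$ and keep only the terms with $T(c)\ge T(a_{j+2})$:
$$p^ng_j\ \ge\ g_{j+1}\sum_{c:\,T(c)\ge T(a_{j+2})}D_{a_j}(c)\ \ge\ g_{j+1}\,x^2\rho(a_{j+2}).$$
The second step uses (1), $x\le1$, and $h(a_j,c)\le h(a_{j+2},c)+2$. Multiplying over $j$ gives
$$\prod_{j=2}^{K+1}\frac{x^2\rho(a_j)}{p^n}\le\frac{g_0}{g_K}\le R.$$
So some $a_j$ with $j\le K+1$ lies in $E_\eta$. By Lemma B.1, at most $2\eta NB_{K+1}=\beta_K(R)N$ joint actions are within distance $K+1$ of $E_\eta$. ∎

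**Proof of part (a).** Integer payoffs give $g_0\le R$ and $g_K\ge1$, so Lemma B.2 applies to every chain of $K+1$ exits. From a joint action that starts no such chain, following exits leads within $K$ steps to a trap or an optimum. If there are $\tau$ traps and optima, then $N\le\beta_K(R)N+\tau B_K$.

**Proof of part (b).** From any $a_0$, follow exits until a trap or a $\delta$-optimal joint action is reached. If this takes more than $K$ steps, we obtain a chain of $K+1$ exits with $\max T-T(a_K)>\delta$. Apply (6) to the last exit and keep only the term of one optimal joint action:
$$g_K\ge x^n\big(\max T-T(a_{K+1})\big)\ge x^n(\delta-g_K).$$
Hence $g_K\ge x^n\delta/2$. Since $g_0\le1$, Lemma B.2 applies with $R=2x^{-n}/\delta$. The count now follows as in part (a). ∎

### B.2 Proof of Corollary 5.2

**(a)** The hypothesis implies $\varepsilon\ge1/n$, so $1/x\le m/\varepsilon\le nm$. Also, $B_2\le(d+1)^2\le(nm)^2$ and $p\le1-\varepsilon/2$. Therefore
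$$\beta_1(R)\le2R(nm)^4e^{-\varepsilon n/2}\le2R(nm)^4(nmR)^{-5}\le\frac2{nm}.$$

**(b)** We have $\beta_K(2x^{-n}/\delta)=2B_{K+1}(2/\delta)^{1/K}x^{-2}\,(px^{-1/K})^n$. This tends to zero, because $px^{-1/K}<1$ and $B_{K+1}$ is polynomial in $n$. Finally, $B_K=\Theta(n^K)$. ∎

### B.3 Proof of Theorem 5.3

**Lemma B.3.** *Let $\mathcal A^n=S_0\supseteq S_1\supseteq\dots\supseteq S_K\ne\emptyset$. Suppose that for each $j<K$, every element of $S_j\setminus S_{j+1}$ has a neighbor in $S_{j+1}$. Then there is a game with a unique optimum and nonnegative integer payoffs at most $2^{K+1}\prod_{j=2}^K|S_j|$ in which, for every $\varepsilon$, each joint action outside $S_K$ has an exit.*

*Proof.* Choose $a^*\in S_K$ and put $S_{K+1}=\{a^*\}$. Define
$$g_K=1,\qquad g_{j-1}=2|S_{j+1}|\,g_j\quad(1\le j\le K),\qquad T=\sum_{j=0}^Kg_j\mathbf 1_{S_{j+1}} .$$
The unique optimum is $a^*$. Since $g_j\le g_{j-1}/2$, we have $\max T\le2g_0=2^{K+1}\prod_{j=2}^K|S_j|$.

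Let $a\in S_j\setminus S_{j+1}$ with $j<K$, and let $b\in S_{j+1}$ be a neighbor of $a$. Then
$$\sum_c\big(T(c)-T(b)\big)_+\le\sum_{i=j+1}^Kg_i|S_{i+1}|=\frac12\sum_{i=j}^{K-1}g_i\le g_j\le T(b)-T(a).$$
Since $x\le1$, condition (6) holds. ∎

**Proof of part (a).** For these $m$ and $n$, the $m$-ary Hamming code has $N/(d+1)$ words, and every word of $\mathcal A^n$ is within distance one of it (Cohen et al., 1997). Apply Lemma B.3 with $K=1$ and with this code as $S_1$. The payoffs are $0$, $2$ and $3$, and all traps lie in $S_1\setminus\{a^*\}$.

**Proof of part (b).** Let $T(a)$ be the length of the longest all-zero prefix of $a$. Given $a\neq(0,\dots,0)$, obtain $b$ by setting the first nonzero entry of $a$ to zero. If $b$ is optimal, then (5) holds.

Otherwise, any $c$ with $T(c)>T(b)$ is zero at the first two nonzero positions of $a$. Under $D_a$, being zero at these two positions has probability $(\varepsilon/m)^2$. So the right side of (5) is at most
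$$n(\varepsilon/m)^2\le\frac{\ln^2n}{16n}\le n^{-3/4},$$
where we used $\ln n\le4n^{1/8}$.

Since $\varepsilon\le1/2$, we have $p\ge1-\varepsilon\ge e^{-3\varepsilon/2}$. The left side of (5) is thus at least $p^n\ge n^{-3/4}$. Hence $a\to b$.

**Proof of part (c).** For the upper bound, apply Lemma B.3 with $K=n$ and $S_j=\{a:a_1=\dots=a_j=0\}$. The resulting game has no trap, and its payoffs are at most $2^{n+1}m^{n^2}$.

For the lower bound, use $B_k\le(enm/k)^k$. There is a constant $\zeta>0$, depending on $m$ and $\varepsilon$, such that $K=\lfloor\zeta n\rfloor$ satisfies $B_{K+1}\le p^{-n/2}$ for large $n$. As $p\ge1/m$, this also gives $B_K\le\sqrt N$.

For a game with one optimum and no trap, Theorem 5.1(a) forces $\beta_K(R)\ge1-B_K/N\ge1/2$. Therefore
$$R\ge\big(x^2p^{-n/2}/4\big)^K=2^{\Omega(n^2)} .$$

**Proof of part (d).** Let $K=\lfloor\sigma\rfloor+1$. With uniform data, $\beta_K(\lfloor N^\sigma\rfloor)\le2B_{K+1}N^{\sigma/K-1}\to0$. Theorem 5.1(a) gives $\Omega(N/n^K)$ traps.

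For the upper bound, let $r$ be the largest integer with $2^r-1\le n/K$, so that $2^r>n/(2K)$. Index the coordinates of $\mathcal A^{2^r-1}$ by the nonzero vectors $y\in\mathbb F_2^r$, and consider the map
$$z\mapsto\sum_y(z_y\bmod2)\,y\in\mathbb F_2^r .$$
Changing the parity of one coordinate can add any nonzero vector to this sum. Hence every word is within distance one of every fiber. Let $C$ be a smallest fiber, which has density at most $2^{-r}$.

Choose $K$ disjoint blocks of $2^r-1$ agents. Let $S_j$ consist of the joint actions whose first $j$ blocks lie in $C$. These sets satisfy the hypothesis of Lemma B.3, and $|S_j|\le2^{-rj}N$. The resulting game has at most $|S_K|\le(2K/n)^KN$ traps.

Its payoffs are at most $4$ if $K=1$, and at most $2^{K+1-2r}N^{K-1}$ if $K\ge2$. In both cases they are at most $N^\sigma$ for large $n$. ∎

## C Omitted Proofs in Section 6

### C.1 Proof of Corollary 6.1

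By continuity, both $a_j$ and $a_{j+1}$ maximize $Q(\Theta_{t_{j+1}})$. On a settled path, Lemma A.1 gives $w_{a_ja_{j+1}}<w$, so $w_{a_ja_{j+1}}=0$. If $a_j$ is suboptimal, this means $a_j\to a_{j+1}$.

A settled path can therefore reach the optimum only if $a_0$ is within distance one of it, or starts a chain of two exits. By Theorem 5.1(a), at most $d+1+\beta_1(R)N$ joint actions qualify. ∎

### C.2 Proof of Theorem 6.2

In $U_a$ we have $\max q_i=q_i(a_i)$, so the vector field (7) is smooth in $(\Theta,\kappa)$. For $\kappa\in[0,1]$ it satisfies $\frac{d}{dt}\mathcal L_a\le-\|\dot\Theta\|^2$. Hence $\|\Theta_t-\Theta_0\|\le\sqrt{t\,\mathcal L_a(\Theta_0)}$, and the flow exists until it reaches the boundary of $U_a$, if it ever does.

First let $\kappa=0$, so that $q$ is frozen and the flow stays in $U_a$. Put $\lambda=e^\phi$ and $z=(V,\lambda)$. By (3), $Q$ is linear in $z$, so the loss is a convex function $J(z)$.

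With this frozen $q$, positive weights $\lambda$ can represent any function whose unique maximizer is $a$. Representing $f_a+\eta\mathbf 1_a$ for small $\eta$ gives a point $z'=(V',\lambda')$ with $\lambda'>0$ and $J(z')<\ell_a+w_a$. Define
$$\Phi(z)=\frac12(V-V')^2+\sum_{i,c}\Big(\frac{\lambda'_i(c)}{\lambda_i(c)}-1-\ln\frac{\lambda'_i(c)}{\lambda_i(c)}\Big)\ge0 .$$
Coordinatewise, $\dot\lambda=-\lambda^2\,\partial J/\partial\lambda$ and $\partial\Phi/\partial\lambda=(\lambda-\lambda')/\lambda^2$. By convexity,
$$\frac{d}{dt}\Phi(z_t)=-\nabla J(z_t)^\top(z_t-z')\le J(z')-J(z_t).$$
If $J(z_t)\ge\ell_a+w_a$ held for all $t$, then $\Phi$ would eventually be negative. So $\Theta_{t^*}\in\Omega_a$ at some finite time $t^*$.

The sets $U_a$ and $\Omega_a$ are open, and solutions on $[0,t^*]$ depend continuously on $\kappa$. For all small $\kappa>0$, the flow therefore stays in $U_a$ until $t^*$ and is then in $\Omega_a$. By Theorem 4.2(a), it stays there forever.

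For the last claim, the initial greedy joint action is almost surely unique and is uniformly distributed. The bound follows from Fatou's lemma. ∎

### C.3 Proof of Theorem 6.3

The target $T_k$ equals $1$ at $a$, equals $y_k=\frac12+\gamma\max Q(\Theta_{k-1})$ at $b$, and equals $-3$ elsewhere. Let $F_k$ be the function $f_a$ for this target. If $y_k\le1$, then $F_k=T_k$. Otherwise, $F_k$ replaces the entries at $a$ and $b$ by $(1+y_k)/2$.

We prove by induction that
$$\Theta_k\in U_a,\qquad y_k\in[0.25,2.2],\qquad\|Q(\Theta_k)-F_k\|_2\le0.1 .$$

For $k=1$ we have $y_1\in[0.25,0.75]$, so $F_1=T_1$. By the first hypothesis, $Q(a;\Theta_1)\ge0.9$ and every other entry is at most $0.85$. Thus $\Theta_1\in U_a$ by (2).

Assume the claim for $k$. Then $F_k(a)\in[1,1.6]$ and $F_k(b)\in[0.25,1.6]$. It follows that $\max Q(\Theta_k)=Q(a;\Theta_k)\in[0.9,1.7]$, so $y_{k+1}\in[0.5,2.2]$. By the triangle inequality,
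$$\|Q(\Theta_k)-T_{k+1}\|_2\le0.1+0.6+1.95<\sqrt8 .$$

As in Appendix A.2, at every boundary point of $U_a$ some neighbor $c$ of $a$ satisfies $Q(c)=Q(a)$. Since $c\ne b$, the targets at $a$ and $c$ differ by $4$. Hence $\|Q-T_{k+1}\|_2\ge\sqrt8$ on the boundary, and round $k+1$ cannot leave $U_a$. The second hypothesis then gives $\|Q(\Theta_{k+1})-F_{k+1}\|_2\le0.1$, which completes the induction. ∎

## D Limitations and Discussions

**Updates that are not descent.** The barriers apply to continuous architectures that satisfy IGM exactly, trained without increasing the loss. They do not cover discontinuous masks or soft constraints such as that of QTRAN. Large steps, momentum, sampling noise, and the stop-gradient used in implementations of QPLEX may cross a barrier. Theorem 4.2 shows that some departure from descent is necessary to leave $\Omega_a$, but it does not say which departures succeed.

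**Size of the basins.** Each $\Omega_a$ has positive volume, but its barrier can be low, since $w_{ab}$ scales with the probability of a single joint action. Whether training enters $\Omega_a$ depends on the architecture and the optimizer. Corollary 6.1 assumes a settled path, and Theorem 6.2 gives no quantitative bound on $\kappa_0$. We ran no experiments.

**Scope of the counts.** Theorem 4.2 holds for any number of agents. The counting bounds are meant for large teams and are vacuous for $n=2$. Like the construction of Ye et al., they concern one-step games. We have not proved a count that holds in every multi-step task.
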